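\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Self-Sampling Ancestral Reinforcement Learning:\\
Finite Populations Learn Faster than Infinite Ones,\\ with Optimal Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Ancestral Reinforcement Learning (ARL), agents see neither rewards nor one another. They learn only because they descend from agents that selection favored. The theory of ARL treats an infinite population, in which a selection coefficient $s$ needs order $1/s$ generations to take effect. How fast can the best possible rule learn from its ancestors? We show that the time scale is $s^{-2/3}$, up to logarithms, and that only a finite population attains it. Consider deterministic Markov decision processes with $d$ state--action pairs and two known policies whose returns differ by a constant. An infinite population needs $\Theta(d/\eps)$ generations to become $\eps$-optimal, whereas a population of polynomial size needs only $\tilde O(d+(d/\eps)^{2/3})$. The reason is that extinction of rare lineages can serve as a broadcast channel, through which a population samples its own composition almost without disturbing it. We prove a matching lower bound for every population size and every rule that tolerates fluctuations of that size within a factor of two.
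\end{abstract}

\section{Introduction}

A population of agents can improve a policy in two ways. In Zeroth-Order Optimization (ZOO), a central learner collects the returns of many policies and combines them \citep{salimans}. In a Genetic Algorithm (GA), returns only decide who reproduces. \citet{nk24} proposed Ancestral Reinforcement Learning (ARL) to obtain the benefits of the first method inside the second. Each agent moves its policy toward the actions of its parent. Parents are a biased sample of their generation, and in an infinite population this bias is a policy gradient.

Survivorship is therefore a learning signal. Nakashima and Kobayashi point out that older ancestors could be consulted, and they leave the search for more efficient rules to future work. The underlying question is how many generations the \emph{best} rule needs.

The classical answer is that a selection coefficient $s$ acts in order $1/s$ generations \citep{haldane}. In an infinite population no rule of inheritance can change this. The weight of a lineage is the product of its fitnesses, so $T$ generations alter it by at most a factor $e^{sT}$. A finite population appears only to add noise to this picture.

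In this paper, we show that a finite population can be polynomially faster, and we determine by how much. We construct \textbf{Self-Sampling ARL}, a rule under which all agents come to hold the same accurate estimates of the returns of any given policies. These are the data that ZOO needs, and they are delivered by selection alone. The rule resolves a selection coefficient $s$ in $\tilde O(s^{-2/3})$ generations. It solves a deterministic Markov Decision Process (MDP) with $d$ state--action pairs to accuracy $\eps$ in
\[
\tilde O\bigl(d+(d/\eps)^{2/3}\bigr)\ \text{generations, against}\ \Theta(d/\eps)\ \text{for an infinite population.}
\]
Here two policies with clearly different returns are assumed known. If such a pair merely exists, it can be found at a cost of $\tilde O(d^{3/2})$ generations.

We then prove a speed limit for arbitrary rules. When the population size fluctuates mildly, a change of $s$ in log-fitness moves the law of a lineage by only $\tilde O(sT^{3/2})$ in $T$ generations. Together with a standard information bound, this shows that our rule is optimal up to logarithms among rules that tolerate such fluctuations.

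\subsection{Related Works}

Learning from ancestral phenotypes was studied by \citet{xue} and \citet{nk22}, and was extended to MDPs by \citet{nk24}. \citet{lo} compare the adaptation rates of Darwinian, Lamarckian and self-directed mechanisms. These works analyze particular rules in large populations. Known limits on evolution bound the information gained by selection \citep{kimura,worden,hledik} or the instantaneous speed of deterministic dynamics \citep{adachi}. The term $\Omega(d)$ in our lower bound is of the first kind. Small populations can outperform large ones on rugged landscapes under a fixed mutation mechanism \citep{jain}. Our separation holds on additive landscapes and against every mechanism.

Simulating an algorithm by evolution is a theme of evolvability theory \citep{valiant,feldman,kanade}. There, one round of selection can detect an inverse-polynomial difference in performance. Under fitness-proportional selection, detecting that difference is the main cost.

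Several of our tools are borrowed. We use the unnormalized martingale of particle methods \citep{delmoral} and volumetric spanners \citep{hazan,bhaskara}. Our broadcast channel resembles the beeping model \citep{cornejo}, and we use the standard binary countdown on it. Balancing slow amplification against repeated non-destructive sampling also gives a cube root in quantum search with non-collapsing measurements \citep{aaronson}. There the sampling is postulated, whereas here it must be built from selection. Bounding relative entropy by the number of queries in an exploration is a method of \citet{dewan}.

\section{Preliminary}

In this section, we define the learning problem and the class of rules.

\subsection{Reinforcement Learning}

As in the main text of \citet{nk24}, the initial state is fixed and transitions are deterministic. The horizon is finite, the state includes the time, and discounting is absorbed into the rewards. The MDP is thus an acyclic graph whose edges are the state--action pairs, of which there are at most $d$. An episode is a \emph{path} from the initial state to a terminal state. Its return $R\in[0,1]$ is the sum of the rewards on its edges. A path is \emph{$\eps$-optimal} if its return is within $\eps$ of the maximum.

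Transitions and rewards are unknown. An agent observes the states it visits and the actions available there, but it never observes rewards. Its \emph{fitness} is $e^{\beta R}$, where $\beta\in(0,1]$. For a possibly random policy $\pi$, let
\[
\lambda(\pi):=\beta^{-1}\log\E_\pi[e^{\beta R}]\in[0,1].
\]
We identify a path with the policy that follows it, so that $\lambda=R$ on paths. A \emph{reference pair with gap $D$} consists of two paths $\pi^+,\pi^-$ with $R(\pi^+)-R(\pi^-)\ge D$. An example is a reasonable baseline together with doing nothing. The two returns need not be known.

\subsection{Ancestral Rules}

The \emph{record} of an agent lists the random seeds, states and actions of its ancestors. An \emph{ancestral rule} is any measurable map from a record and a fresh seed to a policy. Algorithm~\ref{alg:wf} runs such a rule under Wright--Fisher selection. Both ARL and a GA with random mutation are special cases. We place no restriction on the computation that a rule performs.

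\begin{algorithm}[ht]
\caption{Selection with an ancestral rule}\label{alg:wf}
\begin{algorithmic}[1]
\State Create $N_1$ agents with empty records.
\For{$n=1,2,\dots$}
\State Each agent draws a seed, plays one episode according to the rule, and extends its record.
\State Each of $N_{n+1}$ children independently picks a parent with probability proportional to fitness and copies its record.
\EndFor
\end{algorithmic}
\end{algorithm}

A deterministic sequence of sizes is \emph{admissible for $N$} if $N\le N_n\le 2N$ for all $n$. The constant sequence of ARL is admissible. A rule may depend on $N$, but not on the sequence.

\subsection{Generation Complexity}

Let $Q_T$ be the law of the record of a uniformly chosen agent of generation $T$, including its own episode. A rule \emph{$\eps$-learns} an MDP in $T$ generations if the last episode is $\eps$-optimal with $Q_T$-probability at least $0.9$. The agents themselves must therefore behave well. No observer inspects the population.

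Let $P_T$ be the law of the record of a single lineage without selection. It does not depend on the rewards. The \emph{infinite population} is the limit $N_n\to\infty$ for a fixed rule, in which
\begin{equation}\label{eq:inf}
Q_T(dh)\propto \exp\Bigl(\beta\sum_{n<T}R_n(h)\Bigr)P_T(dh).
\end{equation}
Here $R_n(h)$ is the return of the $n$th episode of the record $h$.

\section{Self-Sampling ARL: Running ZOO by Selection Alone}

Consider two paths whose log-fitnesses differ by $s$. Let half of the population follow each path for $L$ generations. Their frequencies then differ by order $Ls$, and an infinite population must wait until $Ls\approx1$. Suppose instead that the population could draw $k$ samples from its own composition and announce them to everyone. It could identify the better path as soon as $k(Ls)^2\gg1$. If a sample takes only a few generations, the total time $L+k$ is minimized at $L\approx k\approx s^{-2/3}$.

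The difficulty is to make an announcement when no agent observes another. Our solution uses the limited number of places. When one group multiplies, all others shrink. A common group recovers afterwards, but a sufficiently rare group dies out. Thus an agent who descends from the rare group can infer that nobody multiplied.

To describe the rule, put
\[
U:=N^{1/1000},\qquad \kappa:=\beta\bigl(R(\pi^+)-R(\pi^-)\bigr),\qquad \kappa_0:=\beta D\le\kappa\le\beta .
\]
We \emph{favor} a hereditary class by letting its members play $\pi^+$ while all others play $\pi^-$. The agents first agree on an integer $\ell$ with $e^{\kappa\ell}\approx N$ (Lemma~\ref{lem:cal}). To \emph{boost a class by $a$} is to favor it for $\lceil a\ell\rceil$ generations, which multiplies its odds by about $N^a$. Whenever agents draw new hereditary attributes, everyone plays $\pi^-$ for one generation and the children make the draw independently. Each agent runs the program on its own record. A variable is \emph{public} if all agents hold the same value.

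Suppose that each agent carries a hereditary \emph{tag}. Algorithm~\ref{alg:b} tells everyone whether a tag from a public set $A$ is present. If one is, line~2 kills the probes and line~3 restores the frequencies. If none is, these two lines are neutral, and the probes take over in line~4.

\begin{algorithm}[ht]
\caption{Broadcast$(A)$}\label{alg:b}
\begin{algorithmic}[1]
\State Each agent becomes a \emph{probe} with probability $N^{-0.8}$. This flag is inherited.
\State Boost by $0.5$ the non-probes whose tag is in $A$.
\State Boost by $0.5$ all other agents.
\State Boost the probes by $2$.
\State Probes conclude ``absent'' and non-probes conclude ``present''. Erase the flags.
\end{algorithmic}
\end{algorithm}

Suppose next that each agent carries a hereditary \emph{label}. Algorithm~\ref{alg:s} announces the label of a random agent. In its calls to Broadcast, the tag of a speaker is its message, and the tag of any other agent is its label.

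\begin{algorithm}[ht]
\caption{Sample}\label{alg:s}
\begin{algorithmic}[1]
\State Each agent becomes a \emph{founder} with probability $U/N$. Its \emph{message} is a random priority of $\lceil\log_2N\rceil$ bits followed by its label. Founders and their descendants are \emph{speakers} and keep this message.
\State Boost the speakers by $0.1$.
\State Boost the speakers by $0.8$.
\State Find the largest message bit by bit. For each bit, Broadcast whether some message extends the current prefix by $1$. Append $1$ if so and $0$ otherwise.
\State Boost the non-speakers by $2$. Return the label in the message found.
\end{algorithmic}
\end{algorithm}

Finally, let $\pi_1,\dots,\pi_M$ be public policies and let $\pi_0:=\pi^-$. Algorithm~\ref{alg:r} improves public estimates $\hat u_j\in[-1,1]$ of $u_j:=\lambda(\pi_j)-\lambda(\pi^-)$ from accuracy $\delta$ to accuracy $\zeta\delta$. We always have $\hat u_0=0$. Each label cancels its estimated advantage by shedding children into a spare label $\bot$. The frequencies then record only the errors $u_j-\hat u_j$.

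\begin{algorithm}[ht]
\caption{Refine$(\delta,\zeta)$}\label{alg:r}
\begin{algorithmic}[1]
\State Each agent draws a uniform label in $\{0,\dots,M\}$.
\For{$L:=\lceil1/(\beta\delta)\rceil$ cycles}
\State For one generation, label $j$ plays $\pi_j$ and label $\bot$ plays $\pi^-$. A child of label $j$ keeps that label with probability $e^{-\beta(2+\hat u_j)}$ and otherwise receives the hereditary label $\bot$.
\State Favor the labels other than $\bot$ for $b:=\lceil6\beta\ell/\log N\rceil$ generations.
\EndFor
\State Run Sample $k:=\lceil C_1M\zeta^{-2}\log N\rceil$ times, for a large constant $C_1$. Let $k_j$ count the outcome $j$.
\State Set $\hat u_j\gets\hat u_j+(\beta L)^{-1}\log(k_j/k_0)$, clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

Self-Sampling ARL explores the graph and applies Refine repeatedly to $2d$ suitably chosen paths. It then estimates all other returns by linearity and plays the best path.

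\section{Theoretical Basis of Self-Sampling ARL}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1]$ and $D\in(0,1/2]$; constants may depend on them. Let $d\ge5$ and $0<\eps\le1/40$. Consider all MDPs with at most $d$ state--action pairs, each supplied with a reference pair with gap $D$.
\begin{enumerate}
\item[(i)] In an infinite population, the least number of generations in which a rule $\eps$-learns all these MDPs is $\Theta(d/\eps)$.
\item[(ii)] There is a constant $C$ such that, for every $N\ge(d/\eps)^C$, one rule $\eps$-learns all these MDPs, for every admissible size sequence, in
\[
T=O\bigl((d+(d/\eps)^{2/3})\log^4N\bigr)\ \text{generations.}
\]
\item[(iii)] For every $N\ge1$, a rule that $\eps$-learns all these MDPs in $T$ generations, for every admissible size sequence, has
\[
T=\Omega\bigl(d+(d/\eps)^{2/3}\log^{-1/3}(d/\eps)\bigr).
\]
\item[(iv)] If a reference pair exists but is not supplied, then (ii) holds with $T=O((d^{3/2}+(d/\eps)^{2/3})\log^4N)$.
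\end{enumerate}
\end{theorem}

Parts (i) and (ii) separate finite from infinite populations in the constant-size model of ARL. Parts (ii) and (iii) determine the optimal number of generations up to logarithms. For $\eps\le d^{-5/4}$, part (iv) attains it without a known pair. The proof has three steps:
\begin{enumerate}
\item A finite population can sample itself (Proposition~\ref{prop:sample}).
\item Self-sampling evaluates policies at the exponent $2/3$ (Theorem~\ref{thm:eval}).
\item No rule responds faster to a change of fitness (Theorem~\ref{thm:limit}).
\end{enumerate}
The deduction of Theorem~\ref{thm:main} from these steps is in the Appendix.

\subsection{Step 1: A finite population can sample itself}

In this step, the size sequence is admissible, $N$ exceeds an absolute constant, and $1/\kappa_0\le U^{0.1}$. Implied constants are absolute. Probabilities are conditional on everything that happened before the procedure began. The proofs are in the Appendix.

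\begin{lemma}\label{lem:cal}
(a) Favor a hereditary class for $\ell_{\max}:=\lceil3\kappa_0^{-1}\log N\rceil$ generations. With probability $1-O(U^{-3})$ it ends either extinct or fixed, and it ends fixed if its initial frequency is at least $N^{-0.99}$.

(b) In $O(\kappa_0^{-1}\log^2N)$ generations, with probability $1-O(U^{-2})$, the agents obtain a public integer $\ell$ with $\kappa\ell=(1\pm0.015)\log N$.
\end{lemma}

From now on, $\ell$ is as in (b). For $a\in[0.1,2]$ we then have $e^{\kappa\lceil a\ell\rceil}=N^{a(1\pm0.02)}$.

\begin{lemma}\label{lem:b}
Suppose that at most $U^2/2$ tags are present, each with frequency at least $N^{-0.15}$. Broadcast takes $O(\kappa^{-1}\log N)$ generations. With probability $1-O(U^{-3})$, every agent reaches the correct conclusion and every tag frequency changes by a factor $1+O(U^{-2})$.
\end{lemma}

\begin{proposition}\label{prop:sample}
Suppose that there are at most $U$ labels, with frequencies $p(x)\ge U^{-2}$. Sample takes $O(\kappa^{-1}\log^2N)$ generations. There is a random label $X$ with law $p$ such that, with probability $1-O(U^{-2})$, every agent returns $X$ and every label frequency changes by a factor $1\pm U^{-1}$.
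\end{proposition}

\subsection{Step 2: Self-sampling evaluates policies}

\begin{theorem}\label{thm:eval}
Let $\pi_1,\dots,\pi_M$ be public, possibly random, policies. Let a reference pair with gap $D$ be given, and let $\eta\in(0,1/2]$. There is an absolute constant $C_0$ such that, if $N\ge(M/(\beta D\eta))^{C_0}$, an ancestral rule achieves the following for every admissible size sequence. After
\[
O\Bigl(\frac{\log^4N}{\beta D}\Bigl(M+\Bigl(\frac M{\eta^2}\Bigr)^{1/3}\Bigr)\Bigr)
\]
generations, with probability at least $1-U^{-1/2}$, all agents hold the same numbers $\hat u_j$, and $|\hat u_j-u_j|\le\eta$ for every $j$.
\end{theorem}

Here $M/\eta^2$ is the order of the number of episodes that a central learner with noisy returns would spend on this task. Apart from the term $M$, the population needs only the cube root of that number of generations. See the Appendix for the proof.

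\subsection{Step 3: No rule is faster}

For an integer $m\ge1$ and a real $\bar N\ge m$, let $\nu_{m,\bar N}$ be the law of
\[
m+\mathrm{Poisson}\bigl((\bar N/m-1)G\bigr),\qquad G\sim\mathrm{Gamma}(m,1).
\]
It has mean $\bar N$ and relative fluctuations $O(m^{-1/2})$. We write $\TV$ for total variation distance.

\begin{theorem}\label{thm:limit}
Let two MDPs have the same transitions, and let the log-fitness $\beta R$ of each path differ between them by at most $s\le1$. Draw the sizes $N_n$ independently from $\nu_{m,\bar N}$. For every ancestral rule, the resulting laws satisfy
\[
\TV(Q_T,Q_T')\le s\sqrt{mT^3/2}.
\]
\end{theorem}

The bound does not depend on $\bar N$. The idea is that a lineage can be simulated exactly by inspecting only $m$ families per generation. We first bound the information gained from one inspection.

Let $\Pi$ be a Poisson process with intensity $\Lambda$. Let $b$ be a $[0,\infty]$-valued function such that $t\mapsto\Lambda(b\le t)$ is finite and continuous on $[0,\infty)$ and vanishes at $0$. A \emph{query} returns the point $\omega^*$ of $\Pi$ with the least finite value $b^*$ of $b$. If there is no such point, it returns ``none'' and $b^*=\infty$. Given the answer, the other points form a Poisson process with intensity $\Lambda$ restricted to $\{b>b^*\}\cup\{b=\infty\}$.

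\begin{lemma}\label{lem:query}
If $\rho:=d\Lambda'/d\Lambda$ takes values in $[e^{-s},e^s]$ with $s\le1$, then the relative entropy of the answer under $\Lambda$ with respect to the answer under $\Lambda'$ is at most $s^2$.
\end{lemma}

\begin{proof}
The answer has $\Lambda$-density $e^{-\Lambda(b<b(\omega))}$ on $\{b<\infty\}$, and ``none'' has probability $e^{-\Lambda(b<\infty)}$. The log-likelihood ratio is therefore
\[
-\mathbf 1_{\{b^*<\infty\}}\log\rho(\omega^*)+\int_{\{b<b^*\}}(\rho-1)\,d\Lambda .
\]
The density above also equals $\Prob(b^*>b(\omega))$. By Fubini's theorem, the integral has expectation $\E[\rho(\omega^*)-1;\,b^*<\infty]$. Hence the relative entropy is
\[
\E[(\rho-1-\log\rho)(\omega^*);\,b^*<\infty]\le e^s-1-s\le s^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Construction.} Give each agent a Poisson process on $(0,\infty)$ whose rate is its fitness. The points are the \emph{marks} of its potential children. Let $\sigma$ be the $m$th smallest mark produced by the current generation. Let a potential child be born if its mark is at most the \emph{threshold} $(\bar N/m)\sigma$.

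If $W$ is the total fitness, then $W\sigma\sim\mathrm{Gamma}(m,1)$. So the number of births has law $\nu_{m,\bar N}$, independently of the past. The parents of the successive marks are independent, are chosen in proportion to fitness, and are independent of the positions of the marks. This realizes Algorithm~\ref{alg:wf}, and the agent with the least mark in generation $T$ has law $Q_T$.

\emph{One generation.} Let $Q^{(n)}$ be the law of this agent's record when the first $n$ selection steps use the second MDP and later steps use the first. Then $Q^{(0)}=Q_T$ and $Q^{(T-1)}=Q'_T$. To compare $Q^{(n-1)}$ and $Q^{(n)}$, condition on generation $n$ and its episodes, which have the same law in both cases.

A \emph{family} is a potential child of generation $n$ together with its whole tree of potential descendants up to generation $T$, with all their marks and records. A potential agent's behavior depends only on its own lineage. Thus the families form a Poisson process. Only the rates of the roots differ between the two cases, so the ratio of the two intensities lies in $[e^{-s},e^s]$.

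We reveal families in rounds $r=n+1,\dots,T$. Suppose that the thresholds for birth into generations $n+1,\dots,r-1$ are known. For a family $\omega$, consider its members of generation $r$ whose ancestors in $\omega$ are all born. Let $b_r(\omega)$ be their least mark, or $\infty$ if there are none. For $r=n+1$, this is the mark of the root. For $r>n+1$, it is finite only if the root is born, which is a set of finite intensity. When finite, it is exponentially distributed given the earlier generations of $\omega$. So $b_r$ defines a valid query.

Make $m$ successive queries with $b_r$ among the unrevealed families. Either one of them returns ``none'', or they return $m$ families that each contain an eligible mark below all eligible marks still unrevealed. In both cases, the $m$ smallest marks for generation $r$ lie in revealed families. They determine the next threshold and the agent with the least mark.

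The final record is thus a function of at most $mT$ answers. Before each query, the remaining intensities are restrictions to one common set determined by the earlier answers. Lemma~\ref{lem:query}, the chain rule and data processing bound the relative entropy between $Q^{(n-1)}$ and $Q^{(n)}$ by $mTs^2$. Pinsker's inequality gives $\TV(Q^{(n-1)},Q^{(n)})\le s\sqrt{mT/2}$. Summing over $n$ proves the theorem.
\end{proof}

\section{Conclusion}

We determined, up to logarithms, how many generations are needed to solve a deterministic MDP from survivorship alone. The infinite-population limit misses a resource: lineages in a finite population can signal to one another through extinction. This lowers the time scale of selection from $1/s$ to $s^{-2/3}$ and lets selection supply the evaluations used by ZOO.

Our rule establishes what is possible, and it is not meant for practical use. The degree of the polynomial population size is very large, and the gain is in generations rather than in total episodes. Some polynomial size is unavoidable, since every successful rule has $NT=\Omega(d^2/\eps^2)$ (see the Appendix).

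Three questions remain open. First, our lower bound uses fluctuations of the population size, so it does not exclude a still faster rule tuned to an exactly constant size. Second, we have not determined the trade-off between $N$ and $T$. Third, our upper bound does not cover stochastic transitions.

\begin{thebibliography}{99}\small
\bibitem[Aaronson et~al.(2016)]{aaronson} S.~Aaronson, A.~Bouland, J.~Fitzsimons and M.~Lee. The space ``just above'' BQP. \emph{ITCS}, 2016.
\bibitem[Adachi et~al.(2022)]{adachi} K.~Adachi, R.~Iritani and R.~Hamazaki. Universal constraint on nonlinear population dynamics. arXiv:2202.02028, 2022.
\bibitem[Bhaskara et~al.(2023)]{bhaskara} A.~Bhaskara, S.~Mahabadi and A.~Vakilian. Tight bounds for volumetric spanners and applications. \emph{NeurIPS}, 2023.
\bibitem[Cornejo and Kuhn(2010)]{cornejo} A.~Cornejo and F.~Kuhn. Deploying wireless networks with beeps. \emph{DISC}, 2010.
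\bibitem[Del~Moral(2004)]{delmoral} P.~Del~Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem[Dewan and Muirhead(2021)]{dewan} V.~Dewan and S.~Muirhead. Mean-field bounds for Poisson--Boolean percolation. arXiv:2111.09031, 2021.
\bibitem[Feldman(2008)]{feldman} V.~Feldman. Evolvability from learning algorithms. \emph{STOC}, 2008.
\bibitem[Haldane(1924)]{haldane} J.~B.~S. Haldane. A mathematical theory of natural and artificial selection, Part~I. \emph{Trans. Cambridge Philos. Soc.} 23, 1924.
\bibitem[Hazan and Karnin(2016)]{hazan} E.~Hazan and Z.~Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{JMLR} 17, 2016.
\bibitem[Hled\'ik et~al.(2022)]{hledik} M.~Hled\'ik, N.~Barton and G.~Tka\v{c}ik. Accumulation and maintenance of information in evolution. \emph{PNAS} 119, 2022.
\bibitem[Jain et~al.(2011)]{jain} K.~Jain, J.~Krug and S.-C. Park. Evolutionary advantage of small populations on complex fitness landscapes. \emph{Evolution} 65, 2011.
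\bibitem[Kanade(2011)]{kanade} V.~Kanade. Evolution with recombination. \emph{FOCS}, 2011.
\bibitem[Kimura(1961)]{kimura} M.~Kimura. Natural selection as the process of accumulating genetic information in adaptive evolution. \emph{Genetical Research} 2, 1961.
\bibitem[Lo and Zhao(2026)]{lo} A.~W. Lo and C.~Zhao. Adapting the process of adaptation: Darwinian, Lamarckian, and agent-directed evolution in AI. arXiv:2611.07048, 2026.
\bibitem[Nakashima and Kobayashi(2022)]{nk22} S.~Nakashima and T.~J. Kobayashi. Acceleration of evolutionary processes by learning and extended Fisher's fundamental theorem. \emph{Phys. Rev. Research} 4, 2022. arXiv:2106.03667.
\bibitem[Nakashima and Kobayashi(2024)]{nk24} S.~Nakashima and T.~J. Kobayashi. Ancestral reinforcement learning: unifying zeroth-order optimization and genetic algorithms for reinforcement learning. arXiv:2408.09493, 2024.
\bibitem[Salimans et~al.(2017)]{salimans} T.~Salimans, J.~Ho, X.~Chen, S.~Sidor and I.~Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.
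\bibitem[Valiant(2009)]{valiant} L.~G. Valiant. Evolvability. \emph{J. ACM} 56, 2009.
\bibitem[Worden(1995)]{worden} R.~P. Worden. A speed limit for evolution. \emph{J. Theor. Biol.} 176, 1995.
\bibitem[Xue and Leibler(2016)]{xue} B.~Xue and S.~Leibler. Evolutionary learning of adaptation to varying environments through a transgenerational feedback. \emph{PNAS} 113, 2016.
\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Population dynamics}

We work under the assumptions of Step~1. The first lemma below treats common types, and the second treats rare ones.

A \emph{stage} is a run of $L\le U$ generations in which each agent has one of finitely many types. In generation $n$ of the stage, the type $x$ determines the policy, and hence the mean fitness $w_n(x)\in[1,e]$. A child's type is drawn from a kernel $K_n(x,\cdot)$. Let $p_n$ be the empirical distribution of types. The \emph{flow} is the deterministic approximation
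\[
\bar p_0=p_0,\qquad \bar p_{n+1}=\bar p_nG_n,\qquad G_n(x,y):=w_n(x)K_n(x,y)/\bar p_n(w_n).
\]
Write $G_{k,n}:=G_k\cdots G_{n-1}$. Only types with $\bar p_n(x)>0$ can occur at time $n$, and we ignore all others. A type is \emph{abundant} at time $n$ if $\bar p_n(x)\ge N^{-0.99}$.

\begin{lemma}\label{lem:track}
Assume that $G_{k,n}\mathbf 1\le N^{0.99}$ for all $k\le n\le L$. Let $S$ be a set of at most $U^2$ types at time $L$ such that they and all their possible ancestral types are abundant at the respective times. Let $B$ be a set of types with $\bar p_L(B)\le N^{-1.01}$. With probability $1-O(U^{-3})$,
\[
p_L(x)=(1\pm U^{-2})\bar p_L(x)\ \text{ for all }x\in S,\qquad\text{and}\qquad p_L(B)=0 .
\]
\end{lemma}

The assumption holds at an abundant type $x$, because $\bar p_k(x)G_{k,n}\mathbf 1(x)\le1$. It also holds at a type whose line always has the least mean fitness, because then $G_{k,n}\mathbf 1(x)\le1$. These two cases cover all applications except one, in which we check the assumption directly.

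\begin{proof}
Let $x_i$ and $f_i\in[1,e]$ be the types and fitnesses in generation $n$, and let $F_n$ be the average of the $f_i$. Put $Z_0=1$, $Z_{n+1}=Z_nF_n/\bar p_n(w_n)$ and $\gamma_n=Z_np_n$. Let $g\ge0$. Given the fitnesses, $\gamma_{n+1}(g)$ has mean
\[
Y=\frac{Z_n}{N_n\bar p_n(w_n)}\sum_if_i\,K_ng(x_i)
\]
and variance at most $eZ_n\|g\|_\infty Y/N$. Given the types, the $f_i$ are independent. So $Y$ has mean $\gamma_n(G_ng)$ and variance at most $eZ_n\|g\|_\infty\gamma_n(G_ng)/N$.

Fix $n\le L$ and a set $A$. Then $Y_k:=\gamma_k(G_{k,n}\mathbf 1_A)$, $k\le n$, is a nonnegative martingale starting at $\bar p_n(A)$. Let $\tau$ be the first time at which $Z_k>2$. Summing the conditional variances gives
\begin{equation}\label{eq:var}
\E\bigl(Y_{n\wedge\tau}-\bar p_n(A)\bigr)^2\le\frac{4eL}{N}\,\bar p_n(A)\max_k\|G_{k,n}\mathbf 1_A\|_\infty .
\end{equation}

If $A$ contains all types, the right side is at most $4eU^{-9}$. By Chebyshev's inequality and a union bound over $n$, with probability $1-O(U^{-4})$ each of these stopped martingales ends within $U^{-2}/3$ of $1$. This excludes $\tau=n$, which would give $Y_{n\wedge\tau}=Z_n>2$. Hence $\tau>L$ and $Z_L=1\pm U^{-2}/3$.

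For $x\in S$, abundance gives $\|G_{k,L}\mathbf 1_{\{x\}}\|_\infty\le N^{0.99}\bar p_L(x)$. The right side of \eqref{eq:var} is then at most $4eU^{-9}\bar p_L(x)^2$. So with probability $1-O(U^{-3})$ we have $\gamma_L(x)=(1\pm U^{-2}/3)\bar p_L(x)$ for all $x\in S$. Dividing by $Z_L$ proves the first claim.

Finally, if $\tau>L$, $Z_L\ge1/2$ and $p_L(B)>0$, then the stopped martingale for $B$ ends at $1/(4N)$ or more. By Markov's inequality, this has probability at most $4N^{-0.01}$.
\end{proof}

\begin{lemma}\label{lem:est}
Let a class of frequency at most $N^{-0.99}$ consist of $K\le3U$ nonempty hereditary families. Favor it for $L$ generations, where $N^{0.09}\le e^{\kappa L}\le N^{0.11}$. With probability $1-O(U^{-3})$:
\begin{enumerate}
\item the frequency of the class never exceeds $N^{-0.87}$;
\item each family ends either extinct or with frequency at least $N^{-0.92}$;
\item if $K\ge U/2$, some family survives.
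\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_n$ be the frequency of the class. A child belongs to a family of frequency $x_n$ with probability $e^\kappa x_n/(1+(e^\kappa-1)y_n)$. Hence $e^{-\kappa n}y_n$ is a supermartingale, and the first claim fails with probability at most $N^{-0.01}$.

By the Poisson approximation of the multinomial law, the next family sizes are within total variation $O(Ny_n^2)$ of independent Poisson variables with means $N_{n+1}e^\kappa x_n$. This error is $O(N^{-0.74})$ as long as the first claim holds, and $L\le U$. We may therefore treat the families as independent branching processes with these transitions.

For such a process, $\E[e^{-x_{n+1}/v}\mid x_n]=e^{-x_n/\varphi_n(v)}$, where
\[
\varphi_n(v):=\frac{e^{-\kappa}}{N_{n+1}(1-e^{-t})},\qquad t:=\frac1{N_{n+1}v}.
\]
This extends to $v=0$ if $e^{-x/0}$ is read as $\mathbf 1_{\{x=0\}}$. We have $\varphi_n(0)\le e^{-\kappa}/N$ and
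\[
0\le\varphi_n'(v)=e^{-\kappa}\Bigl(\frac{t}{2\sinh(t/2)}\Bigr)^2\le e^{-\kappa}.
\]
Thus $\Phi:=\varphi_0\circ\dots\circ\varphi_{L-1}$ is $e^{-\kappa L}$-Lipschitz, and $\Phi(0)\le N^{-1}\sum_{k\ge1}e^{-\kappa k}\le1/(\kappa N)$.

Since $x_0\ge1/(2N)$, a family dies with probability $e^{-x_0/\Phi(0)}\le e^{-\kappa/2}$. The third claim therefore fails with probability at most $e^{-\kappa U/4}$. The function $v\mapsto e^{-x_0/v}$ has derivative at most $1/x_0\le2N$, so
\[
\Prob(0<x_L\le v)\le e\bigl(e^{-x_0/\Phi(v)}-e^{-x_0/\Phi(0)}\bigr)\le2eNe^{-\kappa L}v .
\]
For $v=N^{-0.92}$ this is $O(U^{-10})$. A union bound over the families proves the second claim.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:cal}}

(a) If the class is nonempty but not abundant, apply Lemma~\ref{lem:est} with $K=1$ to the first $\lceil0.1\kappa^{-1}\log N\rceil$ generations. The class is then extinct or abundant. In the remaining generations, the flow multiplies the odds of an abundant class by at least $N^{2.8}$. Its complement ends with flow frequency at most $N^{0.99-2.8}$ and dies out by Lemma~\ref{lem:track}.

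(b) To test an integer $k\le\ell_{\max}$, each agent draws a hereditary fair coin. Heads are favored for $k$ generations, and then tails are favored for $\ell_{\max}$ generations. By (a), all agents end with the same coin, so the outcome is public.

If $\kappa k\le0.987\log N$, tails are still abundant after the first part by Lemma~\ref{lem:track}, and they win by (a). If $\kappa k\ge1.013\log N$, tails die out in the first part. Bisection on $\{0,\dots,\ell_{\max}\}$ uses $O(\log N)$ tests and finds $\ell$ such that $\ell-1$ gave tails and $\ell$ gave heads. Then $0.987\log N<\kappa\ell<1.013\log N+1$. \qed

\subsection*{Proof of Lemma~\ref{lem:b}}

We apply Lemma~\ref{lem:track} to each line separately. A type is a tag together with a flag. After line~1, each probe type has frequency at least $N^{-0.95}/2$. The probes together have frequency $(1\pm U^{-2})N^{-0.8}$.

Suppose that no tag in $A$ is present. In lines~2 and~3 all agents have equal fitness, so the flow is constant. In line~4 the probe types remain abundant and keep their proportions in the flow. The flow frequency of the non-probes falls to at most $2N^{0.8-1.96}$. Hence only probes remain.

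Suppose that a tag in $A$ is present. The class boosted in line~2 starts with frequency at least $N^{-0.15}/2$. The flow frequency of the probes therefore falls to at most $4N^{-0.8+0.15-0.49}=4N^{-1.14}$, and they die out. Each non-probe type keeps flow frequency at least $N^{-0.15-0.51}/2$, so it remains abundant. Line~3 has the same length as line~2, so its flow exactly undoes the reweighting, whatever the value of $\kappa$. Line~4 is neutral. Hence only non-probes remain.

In both cases, the four applications change each tag frequency by a factor $1+O(U^{-2})$. \qed

\subsection*{Proof of Proposition~\ref{prop:sample}}

Let $X$ be the label of the founder of highest priority among those with descendants after line~2. Break ties by index, and let $X$ be a fresh draw from $p$ if there is no such founder. Fitness in lines~1 and~2 does not depend on labels. The founders' labels are therefore independent draws from $p$, independent of their number, priorities and family sizes. Hence $X$ has law $p$.

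With probability $1-O(U^{-3})$, there are between $U/2$ and $3U$ founders, and their priorities are distinct. Lemma~\ref{lem:est} then applies to line~2. Some family survives, every surviving family has frequency at least $N^{-0.92}$, and the speakers have total frequency at most $N^{-0.87}$.

Condition on the numbers of non-speakers during these two lines, which are at least $N/2$. The proportion of a label among non-speakers is then a martingale with total variance at most $U/N$. By Chebyshev's inequality, all these proportions change by a factor $1\pm U^{-2}$, except with probability $O(U^{-3})$.

All tags are now abundant, so Lemma~\ref{lem:track} applies to line~3. Afterwards each surviving family has frequency at least $N^{-0.92+0.784}/2\ge N^{-0.14}$. The speakers have total frequency at most $2N^{-0.87+0.816}$, and at most $4U$ tags are present.

Lemma~\ref{lem:b} therefore applies to each of the $O(\log N)$ broadcasts in line~4, since the accumulated change of frequency is only a factor $1+O(U^{-2}\log N)$. Every agent learns the largest message, whose label is $X$. In line~5 the speakers die out by Lemma~\ref{lem:track}. The total relative change of each label frequency is $O(U^{-2}\log N)\le U^{-1}$, and the total failure probability is $O(U^{-3}\log N)$. \qed

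\subsection*{Proof of Theorem~\ref{thm:eval}}

Choose $C_0$ so that $N$ is large and $M/(\beta D\eta)\le U^{0.1}$. Put
\[
\zeta_*:=\min\{1/2,(M\eta)^{1/3}\},\qquad \delta_*:=\eta/\zeta_*=\max\{2\eta,(\eta^2/M)^{1/3}\}\le1 .
\]
Obtain $\ell$ from Lemma~\ref{lem:cal}. Start with $\hat u=0$ and $\delta=1$. While $\delta>\delta_*$, run Refine$(\delta,1/2)$ and halve $\delta$. Then run Refine$(\delta_*,\zeta_*)$. There are $O(\log N)$ calls.

\emph{Time.} Since $\kappa\le\beta$, we have $5\beta\le\kappa b\le8\beta$. The cycles of one call thus take $O(1/(\kappa\delta_*))\le U/2$ generations. Its samples take $O(\kappa^{-1}M\zeta_*^{-2}\log^3N)$ generations. The stated bound follows from
\[
1/\delta_*\le(M/\eta^2)^{1/3},\qquad M\zeta_*^{-2}=\max\{4M,(M/\eta^2)^{1/3}\}.
\]

\emph{The cycles.} Suppose that $|u_j-\hat u_j|\le\delta$ for all $j$ at the start of Refine$(\delta,\zeta)$. We compute the flow with unnormalized weights. Multiply all fitnesses by $e^{2\beta-\beta\lambda(\pi^-)}$ in the first generation of each cycle, and by $e^{-\beta\lambda(\pi^+)}$ in the other generations. The weight $a_j$ of label $j$ is then multiplied by $e^{\beta(u_j-\hat u_j)}$ once per cycle. Since $\beta L\delta\le2$, it stays within a factor $e^2$ of $1/(M+1)$.

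In the first generation of a cycle, the weight $I$ of $\bot$ becomes $e^{2\beta}(I+J)$, where
\[
J=\sum_ja_je^{\beta u_j}\bigl(1-e^{-\beta(2+\hat u_j)}\bigr)\in[c\beta,\,3e^3\beta]
\]
for an absolute $c>0$. The rest of the cycle multiplies it by $e^{-\kappa b}\in[e^{-8},e^{-5\beta}]$. Because $e^{-3\beta}(1+3\beta)\le1$, induction gives $I\le e^3$ at the end of every cycle. Once $\bot$ has appeared, its weight is thus $\Omega(\beta)$ and $O(1)$ at all times.

All types are therefore abundant. By Lemma~\ref{lem:track}, the frequencies after the cycles satisfy $p(j)=\Theta(1/M)$, $p(\bot)=\Omega(\beta)$ and
\[
\log\frac{p(j)}{p(0)}=\beta L(u_j-\hat u_j)+O(U^{-2}).
\]

\emph{The samples.} We have $k=O(U^{0.1}\log N)$. By Proposition~\ref{prop:sample}, the frequencies stay within a factor $1\pm2k/U$ of $p$ during the sampling, so that proposition applies throughout. The outputs can thus be coupled with $k$ independent draws from $p$, with failure probability $O(k^2/U)$.

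For large $C_1$, Chernoff's bound gives $k_j=(1\pm\zeta/8)kp(j)$ for all $j$, except with probability $1/N$. Since $\zeta\ge U^{-0.1}$, it follows that
\[
|\log(k_j/k_0)-\beta L(u_j-\hat u_j)|\le\zeta .
\]
The new error is at most $\zeta/(\beta L)\le\zeta\delta$, and clipping cannot increase it. The last call leaves error at most $\zeta_*\delta_*=\eta$. The total failure probability is $O(U^{-0.8}\log^3N)\le U^{-1/2}$. \qed

\subsection*{Proof of the upper bounds in Theorem~\ref{thm:main}}

\emph{Exploration.} At first all agents act identically. In each episode they walk to a known state with an untried action and take that action. After $d$ generations the reachable graph is public.

\emph{Part (i).} Each agent draws uniformly one of the at most $2^d$ paths, and its descendants keep it. By \eqref{eq:inf}, after $n$ further selection steps the paths that are not $\eps$-optimal have mass at most $2^de^{-\beta\eps n}$. So $O(d/\eps)$ generations suffice.

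\emph{Part (ii).} Let $\pi_0=\pi^-$. For a path $\pi$, let $\psi\in\mathbb R^d$ be its edge indicator vector minus that of $\pi_0$. Then $R(\pi)-R(\pi_0)$ is linear in $\psi$. We work in the span of these vectors, of dimension $d'\le d$. The following is the volumetric spanner argument \citep{hazan,bhaskara}.

Choose $M=2d$ paths, with repetitions allowed, whose vectors $\psi_j$ maximize the determinant of $V=\sum_j\psi_j\psi_j^\top$. For the vector $\psi$ of any path, put
\[
t=\psi^\top V^{-1}\psi,\qquad t_j=\psi_j^\top V^{-1}\psi_j,\qquad c_j=\psi_j^\top V^{-1}\psi .
\]
Then $\psi=\sum_jc_j\psi_j$, $\sum_jc_j^2=t$ and $\sum_jt_j=d'$. Replacing $\psi_j$ by $\psi$ multiplies the determinant by $(1+t)(1-t_j)+c_j^2$, which is at most $1$ by maximality. Summing over $j$ gives $t\le d'/(M-d'+1)\le1$. Hence
\begin{equation}\label{eq:span}
R(\pi)-R(\pi_0)=\sum_jc_j\bigl(R(\pi_j)-R(\pi_0)\bigr),\qquad\sum_j|c_j|\le\sqrt M .
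\end{equation}

Apply Theorem~\ref{thm:eval} with $\eta=\eps/(2\sqrt M)$, so that $M/\eta^2=16d^2/\eps^2$. By \eqref{eq:span}, every $R(\pi)-R(\pi_0)$ is then estimated within $\eps/2$. From then on, all agents play a path with the best estimate, and this path is $\eps$-optimal.

\emph{Part (iv).} Construct $\pi_1,\dots,\pi_M$ as above from an arbitrary public path $\pi_0$. Some path has $|R(\pi)-R(\pi_0)|\ge D/2$. By \eqref{eq:span}, some $j$ has $|R(\pi_j)-R(\pi_0)|\ge g:=D/(2\sqrt M)$. Use as tags the $2M$ ordered pairs $(i,j)$ in which exactly one entry is $0$. Call $R(\pi_i)-R(\pi_j)$ the gap of the tag. The best tag has gap at least $g$.

Each agent draws a uniform tag. In a cycle of $M+1$ generations, tag $(i,j)$ plays $\pi_0,\dots,\pi_M$ in order, except that it plays $\pi_i$ in place of $\pi_j$. Measure fitness relative to the scheduled path. The weight of a tag is then multiplied by $e^{\beta\cdot\mathrm{gap}}$ once per cycle. Over any interval, the growth factor of a tag is at most $e$ times that of the best tag. The best tag therefore always has flow frequency $\Omega(1/M)$, and $G_{k,n}\mathbf 1=O(M)$.

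After $\lceil4\log N/(\beta g)\rceil$ cycles, the tags with gap at most $g/2$ have flow frequency at most $2MN^{-2}$. For large $C$ this stage has length at most $U$, so these tags die out by Lemma~\ref{lem:track}.

Next take the tags in turn. The bearers of $(i,j)$ play $\pi_i$, and all others play $\pi_j$, for $\lceil6\log N/(\beta g)\rceil$ generations. By Lemma~\ref{lem:cal}(a) with $\kappa_0=\beta g/2$, a tag that is present at its turn ends extinct or fixed. So exactly one tag remains, and it is a public reference pair with gap $g/2$. This has taken $O(d^{3/2}\log N)$ generations.

With this pair, apply Theorem~\ref{thm:eval} to $\pi_0,\dots,\pi_M$ with $\eta=D/(16\sqrt M)$. This takes $O(d^{3/2}\log^4N)$ generations. By \eqref{eq:span}, every $R(\pi)-R(\pi_0)$ is now estimated within $D/8$. The paths with the largest and smallest estimates form a reference pair with gap $D/2$, and part (ii) applies. For large $C$, the total failure probability is below $0.1$. \qed

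\subsection*{Proof of the lower bounds in Theorem~\ref{thm:main}}

Let $H=\lfloor(d-3)/2\rfloor\ge d/6$ and $\Delta=20\eps/H$. For each $z\in\{0,1\}^H$ we define an MDP. The initial state has three actions. Two end the episode with returns $0$ and $1/2$, and they form the reference pair. The third earns $1/2$ and enters a chain of $H$ states. At the $h$th state both actions lead onward, and action $z_h$ earns $\Delta$ while the other earns $0$. All returns lie in $[0,1]$, and the transitions do not depend on $z$.

Let $Q_T^z$ be the law of the record. Let $a\in\{0,1\}^H$ list the chain actions in its last episode, with $a=0$ if the chain is not entered. If that episode is $\eps$-optimal, the Hamming distance $|a-z|$ is at most $H/20$.

\emph{Reduction to two MDPs.} We use Assouad's argument. Suppose that the success probability is at least $0.89$ for every $z$. Then $\E|a-z|\le0.16H$. Call $z$ and $z'$ neighbors if they differ in one coordinate. If all neighbors had $\TV(Q^z_T,Q^{z'}_T)\le1/2$, each coordinate of $a$ would be wrong with probability at least $1/4$ for uniform $z$, a contradiction. Hence some neighbors satisfy
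\begin{equation}\label{eq:tv}
\TV(Q^z_T,Q^{z'}_T)>1/2 .
\end{equation}
Their log-fitnesses differ on every path by at most $s:=\beta\Delta=\Theta(\eps/d)$.

\emph{Part (i).} By \eqref{eq:inf}, the likelihood ratio of these neighbors lies in $[e^{-2sT},e^{2sT}]$. Their distance is thus at most $2sT$, and \eqref{eq:tv} gives $T=\Omega(d/\eps)$.

\emph{Part (iii), second term.} Let $m_0=\lceil C_2\log(2T)\rceil$ for a large absolute constant $C_2$. If $N\le m_0$, take $m=\bar N=N$, so that $\nu_{m,\bar N}$ is the point mass at $N$. Otherwise take $m=m_0$ and $\bar N=3N/2$. Then $G/m\in[0.9,1.1]$ except with probability $2e^{-\Omega(m_0)}$. On that event the conditional mean of the size lies in $[1.35N,1.65N]$, and the size leaves $[N,2N]$ with probability at most $2e^{-\Omega(N)}$.

In both cases, the first $T$ sizes lie in $[N,2N]$ with probability at least $0.99$. The rule then succeeds with probability at least $0.99\cdot0.9>0.89$. Theorem~\ref{thm:limit} and \eqref{eq:tv} give $T^3\log(2T)=\Omega(s^{-2})$, which is the second term.

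\emph{Part (iii), first term.} Take constant size $N$. A child picks any given parent with probability at most $e^\beta/N$. By induction, $Q_T^z\le e^{\beta T}P_T$. Average over uniform $z$, and recall that $P_T$ does not depend on $z$. Hoeffding's inequality gives
\[
0.9\le e^{\beta T}\max_a\Prob(|a-z|\le H/20)\le e^{\beta T-0.405H},
\]
so $T=\Omega(d)$. \qed

\emph{Total number of episodes.} At constant size $N$, each choice of a parent contributes at most $s^2/2$ to the relative entropy between neighbors, by Hoeffding's lemma. The chain rule, Pinsker's inequality and \eqref{eq:tv} give $NT=\Omega(d^2/\eps^2)$, as stated in the Conclusion.

\end{document}
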